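# On the accuracy of self-normalized models of any architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized models and hierarchical softmaxes both assign a probability to one of $K$ labels without summing over all of them. Existing analyses of the resulting loss in likelihood concern particular model families, and leave open whether a better network could avoid the loss.

We determine the loss over all architectures when the target is a softmax with Gaussian random weights and arbitrary label biases and scales. Suppose a model reads $m$ weight vectors' worth of parameters per score, and its log-normalizer has root mean square at most $\delta$. Then the smallest achievable likelihood gap is

$$\mathbb E\,\log_+\frac{p(Y|X)}{\max\{\delta\sqrt{p(Y|X)},\ m\,p(Y)\}},$$

up to an additive constant and a factor $K^{\varepsilon}$ in $m$. The upper bound holds for every distribution of unit-norm inputs. The lower bound holds for subgaussian inputs of dimension at least $C\log K$, including the Boolean hypercube. It requires a bounded fourth moment of the normalizer and no complexity-theoretic assumption. It follows that an exactly normalized model gains at most about $\log m$ nats over the unigram distribution, while a self-normalized model that reads a single vector comes within $\log(1/\delta)+4$ nats of the full softmax.

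## 1 Introduction

The numerator of a softmax probability

$$p_W(y|x)=\frac{e^{b_y+\beta_y\langle w_y,x\rangle}}{\sum_{j=1}^K e^{b_j+\beta_j\langle w_j,x\rangle}}$$

involves one weight vector, and the denominator involves all $K$. There are two standard ways to avoid the denominator. A hierarchical model factors the prediction so that the scores sum to one by construction [6, 7]. A self-normalized model is trained to make them sum approximately to one, and its raw scores are then used as probabilities [3].

Andreas, Rabinovich, Klein and Jordan [1] asked how much likelihood self-normalization gives up. They proved upper bounds for log-linear models and constructed one distribution with high normalizer variance. They left open whether the loss can be bounded below by a simple property of the target, and whether hard targets are rare.

The systems that motivated those questions are neural networks, and a lower bound for log-linear models would not settle the matter for them. A network can change its representation of the input, or learn to predict the normalizer and subtract it. A sufficiently large network can compute the denominator outright. The underlying problem is therefore a tradeoff among three quantities: likelihood, normalization error, and the cost of one score.

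We determine this tradeoff for typical targets. Cost is measured by the number of trained bits that a model reads to score one label. We place no restriction on what it computes from those bits or how it is trained (Section 3). The result has two parts (Section 4):

- a model whose likelihood gap is at most the expression in the abstract plus 4 nats;
- a lower bound of the same form for every architecture, which also holds for most individual targets.

Section 5 applies these bounds to hierarchical models and to confident targets. Section 6 lists what remains open.

## 2 Problem background

Write $q(x,y)\ge0$ for a model's raw score and $Z(x)=\sum_y q(x,y)$ for its normalizer. Devlin et al. [3] add a multiple of $(\log Z)^2$ to the training loss of a neural language model and omit $Z$ during decoding. Following [1], we treat the penalty as a constraint $\mathbb E(\log Z)^2\le\delta^2$. We measure accuracy by the likelihood of the normalized model $q/Z$.

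One might expect the constraint to become easier to satisfy as the network grows. Goldberger and Melamud [4] observed the reverse: their larger models had lower perplexity and more variable normalizers, with large deviations in low-entropy contexts. In our setting, the conflict between confidence and normalization is provable. It persists until a single score reads nearly as many parameters as the whole softmax layer contains.

### Related work

The closest work is [1], which builds on [2]. Its general upper bound shrinks the weights toward zero. For the confident targets of Section 5, that bound is $(1-o(1))\log K$. Arora et al. [5] show that the normalizer concentrates without any penalty when the weight vectors are random and of bounded scale. Our construction uses the class-based softmax of Goodman [6], with labels grouped by frequency as in [8].

Lower bounds are known for *estimating a given normalizer*. Charikar and Siminelakis [9] prove one-probe bounds for kernel density estimation. Chen et al. [10] prove nearly tight space bounds for the softmax normalizer, using an argument that, like ours, removes low-degree Hermite components. These results require a prescribed number to be approximated on worst-case queries. Our models may change the predicted distribution to make it easier to normalize, and are judged only by average likelihood. Logarithmic ceilings resembling Corollary 5 are known for procedures based on $m$ random samples [11, 12], whereas we allow arbitrary preprocessing of the weights.

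The lower bound borrows three ideas. Splitting a computation into transcripts is standard in cell-probe complexity [13]. The principle that each nonnegative piece behaves like a function of few coordinates comes from communication complexity [14]. That matching moments hides a random direction is the basis of statistical-query lower bounds [15, 16]. We prove the versions we need.

## 3 Self-normalized scorers

Throughout, $X$ is a random unit vector in $\mathbb R^d$ with law $\mu$. Logarithms are natural, $\log_+=\max(\log,0)$, and all maps are measurable.

**Definition 1 (Random softmax targets).** Fix *offsets* $b_y(x)\in\mathbb R$ and *scales* $\beta_y\ge0$ for $y=1,\dots,K$. Let $W=(w_1,\dots,w_K)$ consist of independent $\mathcal N(0,I_d)$ vectors, independent of $X$. The label $Y$ is drawn from

$$p_W(y|x)\propto\exp\big(b_y(x)+\beta_y\langle w_y,x\rangle\big).$$

The *baseline* is $\bar p(y|x)=\mathbb E_W\,p_W(y|x)$.

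In the main case the offsets do not depend on $x$. Then $\bar p$ is the unigram distribution of the labels, which can be as skewed as we like. General offsets describe a Gaussian perturbation of an arbitrary known model. An unmarked expectation is over $W$, $X$ and $Y$.

**Definition 2 (Scorers).** Fix a constant $c\ge1$. A *$(t,S)$-scorer* has a memory of at most $K^c$ blocks, each of $S/t$ bits. The contents of the memory are an arbitrary function of $W$. To compute $q(x,y)\ge0$, the scorer fetches $t$ blocks in turn. Each address, and the final output, is an arbitrary function of $x$, $y$ and the blocks fetched so far. These functions may depend on $\mu$, the offsets and the scales, but not on $W$.

**Example.** With weights stored in finite precision, each of the following is a scorer with $t=1$:

- A log-linear model. Block $y$ holds the weights of label $y$.
- A neural network with an output embedding. Block $y$ holds the embedding of $y$ and a copy of all shared layers, including any subnetwork that predicts the normalizer.
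- A hierarchical softmax with a learned tree. Block $y$ holds the classifiers on the path to $y$.

Taking $t>1$ allows input-dependent routing, as in hashing schemes and mixtures of experts.

**Definition 3 (Self-normalized scorers).** Let $Z=\sum_yq(X,y)$ and $\tilde Z=\sum_y\min\{q(X,y),1\}$. A scorer is *$(\delta,B)$-self-normalized* if

$$\mathbb E(\log Z)^2\le\delta^2\qquad\text{and}\qquad\mathbb E\max\{1,\tilde Z\}^4\le B^4.$$

The first condition is that of [1]. The second is an additional assumption, which limits rare events on which many scores are large at once. An exactly normalized model has $\delta=0$ and $B=1$.

Some condition on the inputs is also needed for a lower bound.

**Example.** If $X$ is uniform on the $2d$ signed basis vectors, a scorer can store all $2d$ normalizers for about the cost of two more weight vectors.

**Definition 4 (Subgaussian inputs).** The law $\mu$ is *$\kappa$-subgaussian* if $\mathbb E\,e^{\langle v,X\rangle}\le e^{\kappa\|v\|^2/(2d)}$ for all $v\in\mathbb R^d$.

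The uniform distributions on the sphere and on the hypercube $\{\pm d^{-1/2}\}^d$ are $1$-subgaussian.

Abbreviate $p_y=p_W(y|X)$, $\bar p_y=\bar p(y|X)$ and $G_y=\langle w_y,X\rangle$. Given $X$, the $G_y$ are independent standard normals. Both of our bounds use the *local prediction*

$$\pi_y=\mathbb E[p_y\mid X,G_y]=\mathbb E[p_y\mid X,w_y],$$

which depends on only one weight vector. It is rarely much smaller than the true probability.

**Proposition 1.** *There is a random variable $U=U(X,W)\in(0,1]$, with $\Pr(U\le s)\le s$ for all $s\ge 0$, such that $\pi_y\ge Up_y/2$ for every $y$. In particular, $\mathbb E\log(1/U)\le1$ and $\mathbb E\,U^{-1/2}\le2$.*

(The proof is in Appendix A.)

Local predictions are therefore accurate. The difficulty is that their sum fluctuates.

## 4 Normalization and model accuracy

The *likelihood gap* of a scorer is

$$\Delta=\mathbb E\log\frac{p_Y}{q(X,Y)/Z}.$$

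We compare it with

$$\Gamma(\delta,m)=\mathbb E\log_+\frac{p_Y}{\max\{\delta\sqrt{p_Y},\ m\bar p_Y\}}.$$

Write $\Delta_W$ and $\Gamma_W$ for the same expectations with $W$ fixed. In $\Gamma$, each example pays the smaller of two charges. One is $\log_+(\sqrt{p_Y}/\delta)$, which compares confidence with the normalization tolerance. The other is the amount by which the information $\log(p_Y/\bar p_Y)$ exceeds $\log m$.

Let $S_m=md\lceil\log_2(100dK^2)\rceil$, the size of $m$ quantized weight vectors.

**Theorem 2.** *For every $\mu$, every $\delta\in[0,1]$ and every integer $m\ge1$, there is a $(\delta,2)$-self-normalized $(t,S_m)$-scorer with*

$$\Delta\le\Gamma(\delta,m)+4.$$

*Here $t=1$ if the offsets do not depend on $x$, and $t=m$ otherwise.*

(Theorem 2 is proved in Appendix B, and Theorem 3 in Appendix C.)

The scorer averages two models. The first sorts the labels by frequency and normalizes exactly within groups of $m$. The second uses the score $\min\{\pi_y,\delta\sqrt{\pi_y}\}$ plus a term that restores its mean. The square root halves the slope of large log-scores. It controls the normalizer because these scores are independent given $X$ and $\sum_y\mathbb E(\delta\sqrt{\pi_y})^2=\delta^2$.

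Our main result is that no architecture does substantially better.

**Theorem 3.** *For all $\varepsilon\in(0,1]$ and $\kappa,c\ge1$ there is a constant $C$ with the following property. Suppose $K\ge C$, $d\ge Ct\log K$, and $\mu$ is $\kappa$-subgaussian. Then for all offsets and scales, every $(\delta,B)$-self-normalized $(t,S)$-scorer satisfies*

$$\Delta\ge\Gamma(B\delta,M)-4,\qquad\text{where } M=K^{\varepsilon}\,t\,(1+S/d).$$

*Moreover, for every $s>0$,*

$$\Pr_W\big(\Delta_W\le\Gamma_W(B\delta,M)-s\big)\le3e^{-s/4}.$$

To see why, suppose a model gives a large score to label $j$ when $G_j$ is large. For $Z$ to stay near one, the other scores must fall at the same time. We show that a computation reading $S$ bits can react in this way to only about $S/d$ labels. The exception is that low-degree statistics, such as $\sum_jG_j^2$, can be stored for all labels at once. We therefore build a test statistic that detects large logits and has no low-degree part. Its covariance with the normalizer is large if the model is accurate, and small if the model is self-normalized.

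The proof uses Definition 3 only through the bound $\|\tilde Z-1\|_{4/3}\le B\delta$. Since $|\tilde Z-1|\le|Z-1|$, Theorem 3 also holds with $B=1$ under the single condition $\mathbb E(Z-1)^2\le\delta^2$. The scorer of Theorem 2 satisfies that condition too.

**Corollary 4.** *Suppose the offsets do not depend on $x$, $\mu$ is $\kappa$-subgaussian, $K\ge C$, and $C\log K\le d\le K^c$, where $C=C(\varepsilon,\kappa,c)$. For $\delta\in[0,1]$, let $\Delta^*$ be the infimum of $\Delta$ over all $(\delta,2)$-self-normalized $(1,S_m)$-scorers. Then*

$$\Gamma(\delta,K^\varepsilon m)-5\le\Delta^*\le\Gamma(\delta,m)+4.$$

*Proof.* Apply Theorem 2, and Theorem 3 with $\varepsilon/2$. For large $K$ we have $1+S_m/d\le K^{\varepsilon/2}m$. Also $\Gamma(2\delta,M)\ge\Gamma(\delta,M)-\log2$. ∎

## 5 Consequences

We first consider exact normalization.

**Corollary 5.** *Under the hypotheses of Theorem 3, every exactly normalized $(t,S)$-scorer satisfies*

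$$\mathbb E\log\frac{q(X,Y)}{\bar p_Y}\le\log\big(t(1+S/d)\big)+\varepsilon\log K+4.$$

*Proof.* The left side equals $\mathbb E\log(p_Y/\bar p_Y)-\Delta$, and $\Gamma(0,M)\ge\mathbb E\log(p_Y/\bar p_Y)-\log M$. ∎

A balanced hierarchical softmax has $S=d\cdot\mathrm{polylog}\,K$ at ordinary precision. If $d/\log K\to\infty$, it therefore gains only $o(\log K)$ nats over the unigram distribution, although the target may gain nearly $\log K$. This holds however the tree is learned, and even if each node is a network with $dK^{o(1)}$ bits of parameters. A two-level model with $\sqrt K$ equal classes gains at most $(\frac12+o(1))\log K$.

We next consider targets with equally frequent labels. The *perplexity* of a scorer is $e^{H+\Delta}$, where $H=\mathbb E\log(1/p_Y)$ is the conditional entropy of the target.

**Corollary 6.** *Let $b_y=0$ and $\beta_y=\beta$ for all $y$. Under the hypotheses of Theorem 3, every $(\delta,B)$-self-normalized $(t,S)$-scorer has perplexity at least*

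$$e^{-4}\min\Big\{\frac1{B\delta},\ \frac KM\Big\}.$$

*For $m\le K$, the scorer of Theorem 2 has perplexity at most $e^{4+H}\min\{1/\delta,\ K/m\}$.*

*Proof.* Here $\bar p_y=1/K$. For any $\delta$ and $m$, the ratio in the definition of $\Gamma(\delta,m)$ lies between $p_Y\min\{1/\delta,K/m\}$ and $\min\{1/\delta,K/m\}$. Apply the two theorems. ∎

For fixed $K$, we have $H\to0$ as $\beta\to\infty$. For such confident targets, take $B=2$ and $\delta\ge K^{-\varepsilon}$. The optimal perplexity is then $\Theta(1/\delta)$ at every budget from $S_1$ bits up to $dK^{1-2\varepsilon}$ bits. Enlarging the network within this range improves perplexity by at most a constant factor.

The same targets separate the two ways of avoiding the denominator. With a constant tolerance $\delta$, one weight vector per score gives constant perplexity. With exact normalization, constant perplexity requires $\Omega(K^{1-\varepsilon}d)$ bits per score.

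## 6 Conclusions

For random softmax targets, one expression describes the tradeoff among likelihood, normalization error and scoring cost over all architectures. It gives a lower bound of the kind requested in [1], in terms of the target's confidence and label frequencies. It also shows that hard targets are typical in this ensemble. Three questions remain.

1. **Is the fourth-moment condition needed?** Our proof does not exclude a scorer that benefits from rare inputs on which very many scores are large.

2. **Can the slack be removed?** The additive constants leave gaps of a fraction of a nat unresolved. The factor $K^\varepsilon$ and the large constant $C$ make Theorem 3 an asymptotic statement.

3. **How much do many adaptive lookups help?** Theorem 3 loses a factor $t$ in $M$ and does not apply when $t$ exceeds order $d/\log K$.

## A Local predictions

*Proof of Proposition 1 (local predictions are rarely too small).* Condition on $X$. Put $e_y=\exp(b_y(X)+\beta_yG_y)$ and $\Lambda=\sum_ye_y$, and let primes denote an independent copy. Define $U=\Pr'(\Lambda'\le\Lambda)$. This is the distribution function of $\Lambda$ evaluated at $\Lambda$, so $\Pr(U\le s)\le s$. For every $y$,

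$$\pi_y=\mathbb E'\frac{e_y}{e_y+\sum_{j\ne y}e_j'}\ \ge\ \mathbb E'\frac{e_y}{\Lambda+\Lambda'}\ \ge\ \frac{e_y}{2\Lambda}\,U=\frac{Up_y}2.$$

The two moment bounds follow by comparison with a uniform variable. ∎

Both remaining appendices use an elementary fact. If $\xi_i$ are independent and centered, with $|\xi_i|\le\sigma$ and $\sum_i\mathbb E\xi_i^2\le\sigma^2$, then

$$\mathbb E\Big(\sum_i\xi_i\Big)^4\le3\sigma^4+\sum_i\mathbb E\xi_i^4\le4\sigma^4.\tag{1}$$

## B Likelihood upper bound

### B.1 Quantization

Partition $\mathbb R$ into $J=2^{\lceil\log_2(100dK^2)\rceil}$ intervals of equal Gaussian measure. Let $\hat w_y$ record the interval containing each coordinate of $w_y$, and put $\hat\pi_y=\mathbb E[p_y\mid X,\hat w_y]$. Given $X$, the $\hat\pi_y$ are independent, lie in $(0,1]$, and have means $\bar p_y$.

**Lemma 7.** *We have $\mathbb E\log_+(\pi_Y/\hat\pi_Y)\le0.11$. Also $\mathbb E[p_y\hat\pi_j\mid X]\le\bar p_y\bar p_j$ whenever $j\ne y$.*

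*Proof.* Fix $X=x$, and reflect coordinates so that $x\ge0$. Then $\pi_y$ is increasing in each coordinate of $w_y$. Replacing such a $[0,1]$-valued function by its interval averages in one coordinate changes it by at most $1/J$ in $L^1$, and preserves monotonicity in every coordinate. Hence $\hat\pi_y$ is increasing in $w_y$, and $\mathbb E|\pi_y-\hat\pi_y|\le d/J\le(10K)^{-2}$.

Let $F(s)=s\log s$. Since $\int_0^1(F')^2=1$, we have $|F(s)-F(s')|\le|s-s'|^{1/2}$ on $[0,1]$. Also $\mathbb E[\pi_y\log\hat\pi_y]=\mathbb EF(\hat\pi_y)$ and $\pi_y\log_+(\hat\pi_y/\pi_y)\le|\pi_y-\hat\pi_y|$. Therefore

$$\mathbb E\Big[\pi_y\log_+\frac{\pi_y}{\hat\pi_y}\Big]\le\mathbb E[F(\pi_y)-F(\hat\pi_y)]+\mathbb E|\pi_y-\hat\pi_y|\le\frac1{10K}+\frac1{100K^2}.$$

Summing over $y$ proves the first claim.

Harris's inequality [17] states that an increasing and a decreasing function of independent real variables have nonpositive covariance. The second claim follows by applying it to $\hat\pi_j$ and $\mathbb E[p_y\mid X,w_j]$ as functions of $w_j$. ∎

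### B.2 The scorer

*Proof of Theorem 2 (grouping and square roots achieve $\Gamma$).* Sort the labels by decreasing $\bar p_y$ and cut the list into groups $I_1,I_2,\dots$ of size $m$, the last possibly smaller. Put $a_1=1$ and $a_i=\sum_{j\in I_{i-1}}\bar p_j$ for $i\ge2$. Then

$$\sum_ia_i\le2,\qquad a_i\ge\sum_{j\in I_i}\bar p_j,\qquad a_i\ge\min\{1,m\bar p_y\}\quad\text{for }y\in I_i.\tag{2}$$

Let $v_y=\min\{\hat\pi_y,\delta\sqrt{\hat\pi_y}\}$. For $y\in I_i$, define

$$q_y'=\frac{a_i}{\sum_la_l}\cdot\frac{\hat\pi_y}{\sum_{j\in I_i}\hat\pi_j},\qquad q_y''=v_y+\bar p_y-\mathbb E[v_y\mid X],\qquad q(X,y)=\frac{q_y'+q_y''}2.$$

Note that $q_y''\ge v_y\ge0$. The score depends on $W$ only through $(\hat w_j)_{j\in I_i}$, which takes at most $S_m$ bits. If the offsets do not depend on $x$, neither do the groups, and we store one group per block. Otherwise we store one vector per block.

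*Normalization.* We have $Z=1+\xi/2$, where $\xi=\sum_y(v_y-\mathbb E[v_y\mid X])\ge-1$. Given $X$, the summands are independent and centered, are bounded by $\delta$, and have total variance at most $\delta^2\sum_y\bar p_y=\delta^2$. Since $Z\ge1/2$, we have $|\log Z|\le|\xi|$, so $\mathbb E(\log Z)^2\le\delta^2$. By (1), $\|\max\{1,Z\}\|_4\le1+\delta/\sqrt2\le2$. Finally, $\mathbb E\log Z\le\log\mathbb EZ=0$.

*Likelihood.* For $y\in I_i$ put $V_y=a_i^{-1}\sum_{j\in I_i\setminus\{y\}}\hat\pi_j$. Lemma 7 and (2) give $\mathbb EV_Y\le1$. By (2) again,

$$\frac{\hat\pi_y}{q_y'}\le2\Big(\frac{\hat\pi_y}{a_i}+V_y\Big)\le2(1+V_y)\max\Big\{1,\frac{\hat\pi_y}{m\bar p_y}\Big\}.$$

Together with $q_y''\ge v_y$, this gives

$$q(X,y)\ge\frac{\ell_y(\hat\pi_y)}{4(1+V_y)},\qquad\text{where }\ell_y(s)=\min\big\{s,\max\{\delta\sqrt s,\ m\bar p_y\}\big\}.$$

The function $\ell_y$ is increasing, and $\ell_y(\lambda s)\ge\lambda\ell_y(s)$ for $0\le\lambda\le1$. Proposition 1 therefore yields

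$$\ell_Y(\hat\pi_Y)\ge\frac U2\min\Big\{1,\frac{\hat\pi_Y}{\pi_Y}\Big\}\,\ell_Y(p_Y).$$

Since $\Gamma(\delta,m)=\mathbb E\log(p_Y/\ell_Y(p_Y))$, we conclude that

$$\Delta-\Gamma(\delta,m)\le\log4+\mathbb E\log(1+V_Y)+\mathbb E\log\frac2U+0.11\le\log16+1.11<4.\qquad∎$$

## C Likelihood lower bound

Norms of functions on $\mathbb R$ or $\mathbb R^n$ are taken under the standard Gaussian measure. A function on $\mathbb R$ has *rank at least $k$* if it is orthogonal to all polynomials of degree less than $k$.

### C.1 Functions of high rank

The first lemma removes the low-degree part of a function by a uniformly small correction.

**Lemma 8.** *Let $k\ge1$, $r\ge2$ and $r'=r/(r-1)$. There is a linear map $\psi\mapsto u$ on $L^2$ such that $\psi-u$ has rank at least $k$ and $\sup|u|\le(6\sqrt r)^k\|\psi\|_{r'}$.*

*Proof.* Gaussian hypercontractivity [18] states that $\|Q\|_r\le(r-1)^{k/2}\|Q\|_2$ for polynomials $Q$ of degree at most $k$. Combining the case $r=4$ with $\|Q\|_2\le\|Q\|_1^{1/3}\|Q\|_4^{2/3}$ gives $\|Q\|_2\le3^k\|Q\|_1$.

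Let $P_0,\dots,P_{k-1}$ be the orthonormal Hermite polynomials. On their span, the functional $Q\mapsto\langle Q,P_i\rangle$ is bounded by $3^k\|Q\|_1$. By the Hahn–Banach theorem, there are functions $\chi_i$ with $\sup|\chi_i|\le3^k$ and $\langle\chi_i,P_j\rangle=\mathbf 1\{i=j\}$ for $i,j<k$.

Set $u=\sum_{i<k}\langle\psi,P_i\rangle\chi_i$. Then $\psi-u$ is orthogonal to each $P_j$. Hölder's inequality gives $\sup|u|\le k\,3^kr^{k/2}\|\psi\|_{r'}$, and $k\le2^k$. ∎

**Lemma 9.** *Let $g\sim\mathcal N(0,I_n+A)$, where $\|A\|_{\rm op}\le\rho$ and $0<\rho\le1/2$. If $h_1,\dots,h_n:\mathbb R\to[-1,1]$ have rank at least $k$, then*

$$\Big|\mathbb E\prod_ih_i(g_i)\Big|\le(4/3)^{n/4}(2\rho)^{kn/2}.$$

*Proof.* Let $L_A$ be the density of $\mathcal N(0,I_n+A)$ relative to $\mathcal N(0,I_n)$. Diagonalizing $A$ gives $\|L_A\|_2^2=\det(I_n-A^2)^{-1/2}$.

The generating function of the Hermite polynomials satisfies $\mathbb E\,e^{\langle s,g\rangle-\|s\|^2/2}=e^{s^\top As/2}$. So the Hermite component of $L_A$ of total degree $l$ vanishes for odd $l$, and is homogeneous of degree $l/2$ in $A$ for even $l$. It therefore equals $(2\rho)^{l/2}$ times the corresponding component of $L_{A/(2\rho)}$. Moreover, $\|L_{A/(2\rho)}\|_2\le(4/3)^{n/4}$.

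The function $\prod_ih_i(g_i)$ has norm at most one and no component of total degree below $kn$. The claim follows by Cauchy–Schwarz. ∎

**Lemma 10.** *Let $X_1,\dots,X_n$ be independent unit vectors with a $\kappa$-subgaussian law, $\kappa\ge1$, and let $I_n+A$ be their Gram matrix. For $0<\rho\le1$,*

$$\Pr(\|A\|_{\rm op}>\rho)\le2\cdot9^n\exp\Big(-\frac{d\rho^2}{256\kappa^2}\Big).$$

*Proof.* Fix a unit vector $z\in\mathbb R^n$. For a uniformly random subset $\mathcal I$ of the indices, put $V=\sum_{i\in\mathcal I}z_iX_i$ and $V'=\sum_{i\notin\mathcal I}z_iX_i$. Since $A$ has zero diagonal, $z^\top Az=4\,\mathbb E_{\mathcal I}\langle V,V'\rangle$. Given $\mathcal I$, the vectors $V$ and $V'$ are independent and both satisfy the inequality of Definition 4.

Let $g\sim\mathcal N(0,I_d)$ and $s=4\lambda\kappa/d$, with $|s|\le1/2$. Jensen's inequality and two uses of Definition 4 give

$$\mathbb Ee^{\lambda z^\top Az}\le\mathbb Ee^{4\lambda\langle V,V'\rangle}\le\mathbb Ee^{4\lambda\sqrt{\kappa/d}\,\langle V,g\rangle}\le\mathbb Ee^{s^2\|g\|^2/2}=(1-s^2)^{-d/2}\le e^{ds^2}.$$

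Taking $s=\pm\rho/(16\kappa)$ gives $\Pr(|z^\top Az|>\rho/2)\le2e^{-d\rho^2/(256\kappa^2)}$. The unit sphere of $\mathbb R^n$ has a $1/4$-net of at most $9^n$ points, and $\|A\|_{\rm op}$ is at most twice the maximum of $|z^\top Az|$ over this net [19]. A union bound finishes the proof. ∎

The next lemma says that a fixed reweighting of the inputs is very unlikely to correlate with a high-rank function of a random logit.

**Lemma 11.** *For all $\gamma>0$ and $\kappa,c\ge1$ there are $c_0,C_0>0$ with the following property. Suppose $K\ge C_0$, $d\ge C_0t\log K$, and $\mu$ is $\kappa$-subgaussian. Let $\mu'$ be a distribution with $d\mu'/d\mu\le K^{ct+2}$. Let $|h(x,g)|\le1$, where each $h(x,\cdot)$ has rank at least $k\ge\gamma\log K$. Then the function $\phi(w)=\mathbb E_{X\sim\mu'}h(X,\langle w,X\rangle)$ satisfies*

$$\Pr_{w\sim\mathcal N(0,I_d)}\big(|\phi(w)|>K^{-3}\big)\le e^{-c_0d/t}.$$

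*Proof.* Put $\rho=\frac12e^{-12/\gamma}$, so that $(2\rho)^{k/2}\le K^{-6}$. Put $D=d\rho^2/(256\kappa^2)$. Let $n$ be the largest even integer with $n(ct+9)\log K\le D$. If $C_0$ is large, then $n\ge2$.

For independent $X_1,\dots,X_n\sim\mu'$,

$$\mathbb E_w\,\phi(w)^n=\mathbb E_{X_1,\dots,X_n}\,\mathbb E_w\prod_ih(X_i,\langle w,X_i\rangle).$$

Given the $X_i$, the vector $(\langle w,X_i\rangle)_i$ is Gaussian with covariance equal to their Gram matrix $I_n+A$. We bound the inner expectation by Lemma 9 when $\|A\|_{\rm op}\le\rho$, and by one otherwise. The second case has probability at most $K^{(ct+2)n}$ times the bound of Lemma 10. Thus, for large $K$,

$$\mathbb E_w\,\phi(w)^n\le(4/3)^{n/4}K^{-6n}+2\cdot9^nK^{-7n}\le K^{-5n}.$$

Markov's inequality bounds the desired probability by $K^{-2n}$. By the maximality of $n$,

$$2n\log K\ge(n+2)\log K>\frac D{ct+9}\ge\frac D{(c+9)t}.$$

So we may take $c_0=\rho^2/(256\kappa^2(c+9))$. ∎

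### C.2 Testing the normalizer

*Proof of Theorem 3 (accurate scorers have variable normalizers).* Put $\tau=B\delta$. If $\tau\ge1$, then $\Gamma_W(\tau,M)=0$ and there is nothing to prove. Assume $\tau<1$.

Write $\tilde q_y=\min\{q(X,y),1\}$, so that $\tilde Z=\sum_y\tilde q_y$. Either $\tilde Z=Z$ or $1\le\tilde Z\le Z$, and so $|\log\tilde Z|\le|\log Z|$. The inequality $|z-1|\le\max\{1,z\}|\log z|$ and Hölder's inequality give

$$\|\tilde Z-1\|_{4/3}\le\tau,\qquad\text{and hence}\qquad\mathbb E\tilde Z\le2.\tag{3}$$

**Step 1: the test statistic.** Define

$$\nu_y=\bar p_y+\frac1K,\qquad\varphi_y=\frac{\pi_y}{\max\{\tau\sqrt{\pi_y},\ M\nu_y\}},\qquad\psi_y=\varphi_y\mathbf 1\{\varphi_y>1\}.$$

For fixed $X=x$, regard $\psi_y$ as a function of $G_y$. Since $\pi_y\le1$ and $\pi_y$ has mean $\bar p_y$,

$$\psi_y\le\frac KM,\qquad\Pr(\psi_y\ne0)\le\|\psi_y\|_1\le\frac1M,\qquad\tau\psi_y\le1,\qquad\sum_y\|\tau\psi_y\|_2^2\le1.\tag{4}$$

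Let $r=8/\varepsilon$. Interpolating between $L^1$ and $L^\infty$ gives $\|\psi_y\|_{r'}\le K^{\varepsilon/8}/M$. Hölder's inequality on the support of $\psi_y$ gives $\|\psi_y\|_{r'}\le M^{-1/4}\|\psi_y\|_2\le K^{-\varepsilon/4}\|\psi_y\|_2$.

Let $k$ be the largest integer with $(6\sqrt r)^k\le K^{\varepsilon/8}$. For large $K$, we have $k\ge\gamma\log K$ with $\gamma=\gamma(\varepsilon)>0$. Apply Lemma 8 to $\psi_y$ for each $x$. For large $K$, the resulting corrections satisfy

$$\sup|u_y|\le\min\big\{\eta,\ \tfrac14\|\psi_y\|_2\big\},\qquad\text{where }\eta=K^{\varepsilon/4}/M.\tag{5}$$

Put $h_y=\psi_y-u_y$ and $T=\sum_yh_y(X,G_y)$. Each $h_y(x,\cdot)$ has rank at least $k$, and

$$h_y\ge\psi_y-\eta\ge-\eta,\qquad|h_y|\le2K\eta.\tag{6}$$

Given $X$, the variables $\tau h_y$ are independent and centered. By (4) and (5), they satisfy the hypotheses of (1) with $\sigma=5/4$. Hence $\tau\|T\|_4\le2$. Since $\mathbb ET=0$, inequality (3) gives

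$$\mathbb E[\tilde ZT]=\mathbb E[(\tilde Z-1)T]\le2.\tag{7}$$

**Step 2: splitting the scores into pieces.** A *transcript* $\omega$ is a list of $t$ addresses and $t$ block contents. Define the *piece* $f_{y,\omega}(x)\in[0,1]$ by running the scorer on $(x,y)$ and supplying the contents listed in $\omega$. If the scorer requests the addresses listed in $\omega$, the value is its output clipped at one. Otherwise the value is zero.

There are at most $K^{ct+1}2^S$ pieces, and they do not depend on $W$. Call a transcript *active* if its contents agree with the memory built from $W$. At most $K^{ct}$ transcripts are active, and

$$\tilde q_y=\sum_{\omega\text{ active}}f_{y,\omega}(X).\tag{8}$$

Call a piece $f$ *heavy* if its mass $\mathbb E_Xf$ is at least $K^{-ct-2}$. Summed over all labels, the active pieces that are not heavy have mass at most $1/K$.

**Step 3: each heavy piece sees few labels.** Say that a heavy piece $f$ *sees* label $j$ if

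$$\big|\mathbb E_X[f(X)\,h_j(X,\langle w_j,X\rangle)]\big|>\frac\eta K\,\mathbb E_Xf.$$

For fixed $f$, this event depends only on $w_j$, so the events are independent across $j$. Apply Lemma 11 to $h_j/(2K\eta)$ and $d\mu'=f\,d\mu/\mathbb E_Xf$. Since $1/(2K^2)\ge K^{-3}$, each event has probability at most $e^{-c_0d/t}$.

Take $C\ge\max\{C_0,2/c_0\}$, so that $Ke^{-c_0d/t}\le e^{-c_0d/(2t)}$. Put

$$N=\Big\lceil\frac{2t}{c_0d}\big(S+(ct+3)\log K\big)\Big\rceil\le\frac{2tS}{c_0d}+ct+4\le C_1t(1+S/d),$$

where $C_1$ depends only on $\varepsilon,\kappa,c$. Call $W$ *good* if every heavy piece sees fewer than $N$ labels. A union bound gives

$$\Pr(W\text{ is not good})\le K^{ct+1}2^S\big(Ke^{-c_0d/t}\big)^N\le K^{-2}.$$

This bound covers all pieces at once, so it holds however the memory depends on $W$.

**Step 4: large scores cannot be cancelled.** Let $f$ be a piece of label $y$. By (6), $T\ge\psi_y-K\eta$, so for every $W$,

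$$\mathbb E_X[f\psi_y]\le\mathbb E_X[fT]+K\eta\,\mathbb E_Xf.\tag{9}$$

If $W$ is good and $f$ is heavy, we can do better. Use $h_y\ge\psi_y-\eta$ for label $y$, and $h_j\ge-\eta$ for the fewer than $N$ other labels that $f$ sees. The remaining labels together contribute at least $-\eta\,\mathbb E_Xf$. Therefore

$$\mathbb E_X[f\psi_y]\le\mathbb E_X[fT]+(N+1)\eta\,\mathbb E_Xf.\tag{10}$$

Sum over the active pieces as in (8) and average over $W$, using (10) where it applies and (9) elsewhere. The pieces that are not heavy contribute an error of at most $K\eta\cdot K^{-1}$. Since $\tilde Z\le K$, the targets that are not good contribute an error of at most $K\eta\cdot K\cdot K^{-2}$. With (3) and (7), we obtain

$$\mathbb E\sum_y\tilde q_y\psi_y\le2+(2N+4)\eta\le2+6C_1K^{-3\varepsilon/4}\le3\tag{11}$$

for large $K$.

**Step 5: from the test to the likelihood.** Let $\hat q_y=q(X,y)/Z$. Checking the cases $Z\ge1$ and $Z<1$ shows that $\hat q_y\le\tilde q_y+(1-\tilde Z)_+\,\hat q_y$. We also have

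$$\mathbb E\big[(1-\tilde Z)_+\max_y\psi_y\big]\le1.$$

For $\tau>0$ this follows from (3) and $\psi_y\le1/\tau$. For $\tau=0$ the left side is zero. By (11), the quantity $R_W=\mathbb E_X\sum_y\hat q_y(1+\psi_y)$ therefore satisfies $\mathbb ER_W\le5$.

For fixed $W$, Jensen's inequality gives $\mathbb E_{X,Y}\log\big(\hat q_Y(1+\psi_Y)/p_Y\big)\le\log R_W$. Since $1+\psi_Y\ge\max\{1,\varphi_Y\}$, it follows that

$$\Delta_W\ge\mathbb E_{X,Y}\log_+\varphi_Y-\log R_W.$$

By Proposition 1 and $\nu_Y\ge\bar p_Y$,

$$\varphi_Y\ge\frac U2\cdot\frac{\bar p_Y}{\nu_Y}\cdot\frac{p_Y}{\max\{\tau\sqrt{p_Y},\ M\bar p_Y\}}.$$

The first two factors are at most one, so

$$\Gamma_W(\tau,M)-\Delta_W\le\mathbb E_{X,Y}\log\Big(\frac{2R_W}U\cdot\frac{\nu_Y}{\bar p_Y}\Big).\tag{12}$$

Now $\mathbb E[\nu_Y/\bar p_Y]=\mathbb E\sum_y\nu_y=2$. Averaging (12) over $W$ and using Jensen's inequality and Proposition 1 gives

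$$\Gamma(\tau,M)-\Delta\le\log2+\log5+1+\log2<4.$$

For the tail bound, apply Jensen's inequality to (12), and then Hölder's inequality with exponents $4,4,2$:

$$\mathbb E\,e^{(\Gamma_W(\tau,M)-\Delta_W)/4}\le(2\,\mathbb ER_W)^{1/4}\Big(\mathbb E\frac{\nu_Y}{\bar p_Y}\Big)^{1/4}\big(\mathbb EU^{-1/2}\big)^{1/2}\le80^{1/4}<3.$$

Markov's inequality completes the proof. ∎
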